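# How Often Must Robots Synchronize? A Gap Theorem for Multi-Robot Path Planning with Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rarely a team of robots with uncertain traveling times can afford to synchronize. Each of $m\ge2$ robots is a weighted transition system, and every traveling time may be off by a relative error of at most $\rho$. The team must satisfy a Linear Temporal Logic (LTL) mission and, optionally, bound the long-run time between satisfying instances of an optimizing proposition. Plans are fixed offline, and the robots communicate only through team-wide barriers. Let $H(\rho)$ be the largest achievable average time between barriers. For every fixed team, mission and bound that are feasible for some $\rho>0$, we prove that as $\rho\to0$ the function $H(\rho)$ is $\Theta(1)$, or $\Theta(1/\rho)$, or $\Omega((\log 1/\rho)^{1/(m-1)}/\rho)$. The mission need not be trace-closed. The last bound is attained for every $m$, as is every larger rational power of the logarithm. The first case is decidable, and one algorithm gives plans of optimal order in the first two cases. However, no algorithm can distinguish missions of the second kind from missions that need no synchronization at all, even for two robots.

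## I. Introduction

Temporal logic planning turns a high-level mission into one path for each robot of a team. The mission constrains the order in which different robots act, and this order depends on traveling times that are known only approximately. Robots that never communicate drift apart. The usual remedy is to let them stop and wait for each other from time to time. Since this costs both time and communication, one would like to do it as rarely as possible.

Ulusoy, Smith, Ding and Belta [1] studied this problem for trace-closed missions, whose truth is unaffected by reordering the events of different robots. Their robots synchronize once per cycle of an optimal run. If the cycle has duration $d_s$ and planned cost $J$, and the relative timing error is at most $\rho$, then the cost in the field is at most $J+\rho(J+2d_s)$. This suggests synchronizing every $\Theta(1/\rho)$ time units. For general missions, [2] computes synchronization sequences for a previously chosen run, and [3] reduces the number of synchronizations along a given run of a fully asynchronous team. In [4], paths are made robust to a prescribed bound on asynchrony. None of these works determines how much synchronization a mission requires when the paths and the synchronization points are chosen together.

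Drift has also been studied for timed automata. It is decidable whether a given automaton is safe under some positive drift [5], [6], and [7] considers clocks that are periodically resynchronized. Akshay et al. [8] showed that it is undecidable whether some behavior is possible under all evolutions of independent clocks, even when a bound on the drift is given. Their result is the closest precedent for our negative one, and the idea of letting clock rates act as a verifier goes back to it. Here the bound is not given but tends to zero, and the question is quantitative.

In this paper, we study the largest average time $H(\rho)$ between team-wide barriers that a correct offline plan can achieve. We fix $m\ge2$ robots, an arbitrary LTL mission and an optional bound on the field cost, and we assume that these are feasible for some $\rho>0$. The contribution is the following classification as $\rho\to0$.

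1. Exactly one of $H=\Theta(1)$, $H=\Theta(1/\rho)$ and $H=\Omega((\log1/\rho)^{1/(m-1)}/\rho)$ holds, where the last case includes $H=\infty$ (Thm. IV.7). Thus a team that beats the $1/\rho$ rule by any unbounded factor can beat it by a power of a logarithm.
2. The first case is decidable, and plans of optimal order are computable in the first two cases. Only these two cases occur if some robot cannot meet the cost bound alone (Cor. IV.8).
3. For every $m\ge2$ and every rational $a\ge1/(m-1)$, some mission has $H=\Theta((\log1/\rho)^a/\rho)$ (Thm. V.2). So the second gap is sharp, and its location depends on the size of the team.
4. No algorithm separates the missions with $H=\Theta(1/\rho)$ from those that sufficiently precise robots can carry out with no synchronization (Thm. V.3).

The exponent has a simple explanation. After $K/\rho$ time units, the robots can have about $K^{m-1}$ different relative offsets, and the plan must be correct for each of them. We show that the offsets act as that many cells of a finite memory, and that this memory can be both bounded and exploited. Deriving a complexity gap from pumping is a familiar idea in space complexity [9] and in distributed graph algorithms [10].

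Section II collects the standard facts that we use. Section III formulates the problem, and Section IV proves the classification. Section V constructs the missions that show its limits, and Section VI concludes.

## II. Preliminaries

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator vector of a set $S$, and $\|\cdot\|$ for the maximum norm. Vectors are ordered coordinatewise.

**Definition II.1 (Transition System).** A transition system is a finite directed graph with an initial vertex, a positive integer weight on each edge, and a set of atomic propositions at each vertex.

LTL formulas are interpreted over infinite words in the usual way, and $\mathbf{GF}\alpha$ says that $\alpha$ holds infinitely often. We use three known facts.

**(F1)** Every first-order sentence about the order and the letters of an infinite word can be translated effectively into LTL (Kamp's theorem, see [11]).

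**(F2)** LTL formulas define $\omega$-regular languages. These are effectively closed under Boolean operations and projection. Their emptiness is decidable, and each nonempty one contains a computable word in prefix-suffix form. For an $\omega$-regular $L\subseteq\Sigma^\omega$, one can compute a finite monoid $M$, a morphism $\mu:\Sigma^*\to M$ and an $\omega$-regular $L_M\subseteq M^\omega$ with the following property. For nonempty words $w_j$, we have $w_1w_2\cdots\in L$ if and only if $(\mu(w_j))_{j\ge1}\in L_M$ [12].

**(F3)** No algorithm separates the Turing machines that accept the empty input from those that halt and reject it [13].

## III. Problem Formulation and Approach

### A. Team Model

The team consists of $m\ge2$ transition systems. As in [1], the mission has the form
$$\phi_{sync}=\varphi\wedge\mathbf{GF}\pi\wedge\mathbf{GF}\,\mathtt{Sync},$$
where $\pi$ is the optimizing proposition and $\varphi$ is any LTL formula. The proposition $\mathtt{Sync}$ marks barriers and may occur in $\varphi$.

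**Definition III.1 (Round, Plan).** A *round* of length $n\ge1$ consists of one path of total weight $n$ for each robot. A *plan* is an infinite sequence of rounds. The first starts at the initial vertices, and each later one starts where its predecessor ends.

Thus barriers can be placed only where the plan has all robots at vertices simultaneously, as in [1]. Plans need not be periodic.

### B. Correctness in the Field

Let $0<\rho<1$ be the deviation value. Each traversal of an edge of weight $w$ takes an arbitrary time in $[(1-\rho)w,(1+\rho)w]$, chosen separately for each traversal. All robots begin a round together. A robot that finishes waits, and the next round begins when the last robot finishes.

A robot satisfies the propositions of a vertex at the instant it arrives there. The *field word* begins with the propositions of the initial vertices. Each round then contributes the letter $\{\mathtt{Sync}\}$, followed by one letter for each instant at which robots arrive. That letter is the union of the propositions they satisfy. The *field cost* is the limit superior of the times between successive instants at which $\pi$ is satisfied.

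**Definition III.2 (Correct Plan).** An *instance* is a team, a mission, and a cost bound $c\in\mathbb Q_{>0}\cup\{\infty\}$. A plan is *$\rho$-correct* if, for all allowed traveling times, the field word satisfies $\phi_{sync}$ and the field cost is at most $c$. The instance is *feasible* if it has a $\rho$-correct plan for some $\rho>0$.

### C. The Synchronization Problem

Let $n_1,n_2,\ldots$ denote the lengths of the rounds of a plan, and put
$$H(\rho)=\sup_{\rho\text{-correct plans}}\ \liminf_{k\to\infty}\frac{n_1+\dots+n_k}{k}.$$

**Problem III.3.** Given a feasible instance, determine the order of growth of $H(\rho)$ as $\rho\to0$, and find plans that attain it.

Constants in asymptotic statements may depend on the instance.

**Example III.4.** Two robots circle a loop of four unit edges, starting half a lap apart. One vertex satisfies $\pi$, and $\varphi=\top$. With rounds of $n$ steps, $n$ a multiple of four, the field cost is at most $2+2\rho(n+1)$. Hence $H=\Omega(1/\rho)$ for $c=3$.

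### D. Solution Outline

1. We replace the cost bound by a condition on the order of events (Sec. IV-A).
2. We reduce the problem to the maximum length of a single round of a given type. This gives the first gap (Sec. IV-B).
3. We compress a very long round for very precise robots into a long round for less precise robots. This gives the second gap (Secs. IV-C and IV-D).

## IV. Problem Solution

### A. From Times to Ticks

Rescale time so that $c$ is an integer or $\infty$. Put $\bar c=c$ if $c$ is finite, and $\bar c=1$ otherwise.

Cut every edge of weight $w$ into $w$ unit *steps*, each of which takes a time in $[1-\rho,1+\rho]$. This does not change the possible traveling times. The completion of a step is a *tick*. A round becomes a word $r_1\cdots r_n$ over a finite alphabet $\Gamma$ of $m$-tuples of steps. We flag all components of its last letter. For $k\le0$ and $k>n$, we let $r_k$ be a tuple of idle steps.

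A *$\rho$-timing* of a round gives each robot tick times $t_i(k)$, with $t_i(0)=0$ and increments in $[1-\rho,1+\rho]$. Ticks with $k>n$ are idle and have no physical effect. The *tick word* of the round is $\mathtt{Sync}$ followed by one letter for each instant at which robots tick, up to and including the end of the round. Each letter lists the ticking robots and their steps.

Suppose that robot $i$ satisfies $\pi$ at time $t$, and that the team next satisfies $\pi$ at time $t'$. We call this a *lapse* if the tick words record at least $c$ ticks of robot $i$ in $(t,t']$. A plan is *$\rho$-admissible* if, under all $\rho$-timings of its rounds, the field word satisfies $\phi_{sync}$ and there are only finitely many lapses. The requirement on each execution is an $\omega$-regular condition on its concatenated tick words.

**Proposition IV.1.** For sufficiently small $\rho$, every $4\rho$-correct plan is $\rho$-admissible, and every $\bar c\rho$-admissible plan is $\rho$-correct.

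*Proof.* Only the cost bound needs attention, so let $c<\infty$.

A lapse lasts at least $c(1-\rho)$. Given $\rho$-timings with infinitely many lapses, multiply all durations by $1+2\rho$. This gives $4\rho$-timings with field cost at least $c(1-\rho)(1+2\rho)>c$, which proves the first claim.

For the second claim, let $\rho<1/(2c^2)$, and suppose that some $\rho$-timings give a field cost above $c$. There are then infinitely many gaps $(t,t')$ between instances of $\pi$ with $t'-t>c$. We may assume that they involve disjoint sets of rounds. It suffices to turn each into a lapse by changing the timings of its rounds, using deviation at most $c\rho$.

Let robot $i$ satisfy $\pi$ at time $t$, in a round that ends at time $B$. If $t'\le B$, put $b=0$. Otherwise, let $b$ be the planned time from the end of this round to the next $\pi$, so that $t'-B\le b(1+\rho)$. Run the later rounds of the gap at nominal speed. Robot $i$ then ticks $b$ times in them, up to the next $\pi$.

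Put $a=c-b$. If $a\le0$, we already have a lapse. Otherwise,
$$\min(t',B)-t>a-b\rho\ge a(1-c\rho)>(a-1)(1+\rho).$$
So the first $a-1$ ticks of robot $i$ after $t$ occur before $\min(t',B)$. None of them satisfies $\pi$ or ends the round. Give its first $a$ steps after $t$ the duration $1-c\rho$, and leave the other robots unchanged. The $a$th tick now occurs before the original time $\min(t',B)$. Hence no robot satisfies $\pi$ between $t$ and this tick, and the round does not end before it. Together with the $b$ later ticks, this gives a lapse. ∎

Define $\hat H$ like $H$, but with admissible plans. For small $\rho$,
$$\hat H(\bar c\rho)\le H(\rho)\le\hat H(\rho/4).\tag{1}$$

### B. Round Types and the First Gap

Apply (F2) to the condition that defines admissibility, and obtain $M$, $\mu$ and $L_M$.

**Definition IV.2 (Type).** A *type* is a triple $\tau=(u,v,X)$, where $u$ and $v$ are tuples of vertices and $X\subseteq M$. A round *has type $\tau$ at $\rho$* if it leads from $u$ to $v$ and $\mu$ maps the tick word of each of its $\rho$-timings into $X$.

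Let $L_\tau$ be the set of rounds that have type $\tau$ at some $\rho>0$. Consider the timings in which all $k$th ticks precede all $(k+1)$th ticks, for every $k\le n$. Arbitrarily small deviations can order the $k$th ticks in any way, with or without ties, independently for each $k$. If $(2n+1)\rho<1$, there are no other timings. Consequently:

- $L_\tau$ is a computable regular language. An automaton tracks the set of values of $\mu$ over all these orderings.
- A round in $L_\tau$ of length $n$ has type $\tau$ at every $\rho<1/(2n+1)$.

Let $\mathcal T$ be the set of types with $L_\tau\ne\emptyset$. A sequence $(u_j,v_j,X_j)_{j\ge1}$ over $\mathcal T$ is *good* if $u_1$ is the initial tuple, $v_j=u_{j+1}$ for all $j$, and $X_1\times X_2\times\cdots\subseteq L_M$. By (F2), the good sequences form a computable $\omega$-regular language. Different rounds are timed independently. So a plan is $\rho$-admissible exactly when its rounds have, at $\rho$, a good sequence of types.

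Call a type *recurrent* if it occurs infinitely often in some good sequence. Let $h(\rho)$ be the supremum of the lengths of the rounds that have a recurrent type at $\rho$.

**Proposition IV.3.** Feasibility is decidable. For a feasible instance, $\hat H(\rho)=\Theta(h(\rho))$ as $\rho\to0$. If $L_\tau$ is finite for every recurrent $\tau$, then $h=\Theta(1)$. Otherwise, $h=\Omega(1/\rho)$.

*Proof.* Fix one round in each nonempty $L_\tau$. For small $\rho$, all these rounds have their types at $\rho$. By Prop. IV.1, the instance is therefore feasible exactly when a good sequence exists.

In an admissible plan, all but finitely many rounds have recurrent types, so $\hat H\le h$. Conversely, each recurrent $\tau$ occurs in the suffix cycle of a good sequence in prefix-suffix form. Fix one such sequence for each $\tau$, and let $\beta$ bound their cycle lengths. Use any round of type $\tau$ at $\rho$ for the occurrences of $\tau$, and the fixed rounds elsewhere. This shows that $\hat H\ge h/\beta$.

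If every recurrent $L_\tau$ is finite, then $h$ is bounded. If one is infinite, it contains $xy^kz$ for all $k\ge0$, with $y$ nonempty. Take the largest $k$ with $(2|xy^kz|+1)\rho<1$. ∎

### C. Compressing a Long Round

Given a timing, let $v_i(s)$ be the index of the last tick of robot $i$ at or before time $s$. Extend this to negative times by setting $t_i(k)=k$ for $k<0$. The vector $v(s)$ traces a monotone *lattice path* in $\mathbb Z^m$. A move from $v$ to $v+\mathbf 1_S$ is labeled by $S$ and the $i$th components of $r_{v_i+1}$ for $i\in S$.

A fixed deterministic finite automaton computes $\mu$ of the tick word from these labels. It reads the path from the origin, multiplies the images of the labels, and freezes once it has seen all $m$ flags. The *effect* of a finite path is the transformation that it induces on the states of this automaton. Let $M'$ be the finite monoid of these transformations.

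An *offset* is a vector $d\in\mathbb Z^m$ with $d_1=0$. Its *diagonal* is $\{p\mathbf 1+d:p\in\mathbb Z\}$. Two offsets are *adjacent* if their difference lies in $\{0,1\}^m\cup\{0,-1\}^m$. In that case the union of their diagonals is totally ordered. For adjacent $d,d'$, a *$(d,d')$-path* is a finite lattice path that visits every point of both diagonals lying between its endpoints.

Fix $K\ge1$, and divide a round of length $n$ into $K+1$ *blocks* by choosing
$$0=p_0<p_1<\dots<p_{K+1}=n+K.$$
Block $j$ has length $p_{j+1}-p_j$. A *$(d,d')$-crossing* of it is a $(d,d')$-path from $p_j\mathbf 1+d$ to $p_{j+1}\mathbf 1+d'$. A *sweep* is a concatenation of $(d_j,d_{j+1})$-crossings of the blocks $j=0,\ldots,K$, where $d_0=0$ and $d_{K+1}=d_K$.

All offsets of a sweep satisfy $\|d_j\|\le K$. Hence all coordinates of its last point are at least $n$. So if the path of a timing begins with a sweep, the effect of that sweep determines $\mu$ of the tick word.

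The next two propositions say that short blocks permit only sweeps, and that long blocks permit every sweep.

**Proposition IV.4.** Let $\rho<1/3$, and let every block have length at most $\ell=\lfloor1/(6m\rho)\rfloor$. Then the path of every $\rho$-timing begins with a sweep.

*Proof.* For $1\le j\le K$, the interval $(t_1(p_j),t_1(p_j+1))$ contains at most two ticks of each other robot. These cut it into at most $2m-1$ pieces. The midpoint $s_j$ of a longest piece is at distance at least $(1-\rho)/(4m-2)>1/(6m)$ from all ticks. The time $s_0=1/2$ is also at distance greater than $1/(6m)$ from all ticks. Write $v(s_j)=p_j\mathbf 1+d_j$, so that $d_0=0$.

Moving a tick index by $k$ moves its time by $k$, up to an error of $|k|\rho$. Therefore
$$v(s_j+k)=v(s_j)+k\mathbf 1\qquad\text{for all integers }|k|\le\ell.$$
For $j<K$, the path thus contains $p\mathbf 1+d_j$ and $p\mathbf 1+d_{j+1}$ whenever $p_j\le p\le p_{j+1}$. It also contains $(p_j\pm1)\mathbf 1+d_j$.

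Points of a monotone path are comparable. So $d_j$ and $d_{j+1}$ are comparable, and $d_j-\mathbf 1\le d_{j+1}\le d_j+\mathbf 1$. They are therefore adjacent, and the path crosses block $j$ as required. It crosses the last block along the diagonal of $d_K$. ∎

**Proposition IV.5.** If every block has length at least $2/\rho'$, then every sweep is the beginning of the path of some $\rho'$-timing.

*Proof.* We first assign provisional times, in such a way that all robots tick together at the end of each crossing. In a $(d,d)$-crossing, give every step duration $1$.

Now consider a $(d,d')$-crossing with $d\neq d'$. For some nonempty proper subset $S$ of the robots, the differences between its successive diagonal points are
$$\mathbf 1_S,\ \mathbf 1_{S^c},\ \mathbf 1_S,\ \ldots,\ \mathbf 1_{S^c},\ \mathbf 1_S .$$
Say that $\mathbf 1_S$ occurs $b+1$ times. Then $b+1$ is at least the block length. Give the steps of robots in $S$ the duration $b/(b+1)\ge1-\rho'/2$, and give the other steps duration $1$. All robots finish after $b$ time units. Moreover,
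$$\frac{kb}{b+1}\le k\le\frac{(k+1)b}{b+1}\qquad(1\le k\le b).$$

So the provisional times are nondecreasing along the sweep, and ticks in the same move have equal times. Delay the $k$th move by $k\eta$. For small $\eta>0$, the times become strictly increasing and all durations remain in $[1-\rho',1+\rho']$. Continue after the sweep with unit durations. ∎

**Proposition IV.6 (Compression).** There is a constant $C$, depending only on the instance, with the following property. Let $K\ge1$ and $0<\rho'\le\rho\le2^{-CK^{m-1}}$. If some round of length at least $3(K+1)/\rho'$ has type $\tau$ at $\rho'$, then some round of length at least $K/(24m\rho)$ has type $\tau$ at $\rho$.

*Proof.* Divide the given round $R'=r_1\cdots r_n$ into $K+1$ blocks of length at least $2/\rho'$. We shorten each block while preserving the effects of its crossings.

*Signatures.* Let $W_p=r_{p-K-2}\cdots r_{p+K+2}$ be the window around $p$. For adjacent offsets $d,d'$ of norm at most $K$, let $E_{d,d'}(p,q)\subseteq M'$ be the set of effects of the $(d,d')$-paths from $p\mathbf 1+d$ to $q\mathbf 1+d$. This set is the product of the sets $E_{d,d'}(k,k+1)$ for $p\le k<q$. Each factor is determined by $d$, $d'$ and $W_k$.

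For $p_j\le p<p_{j+1}$, define the *signature* of $p$ as
$$\Big(W_p,\ \big(E_{d,d'}(p_j,p)\big)_{d,d'}\Big).$$
A $(d,d')$-crossing of block $j$ passes through $(p_{j+1}-1)\mathbf 1+d$. After that point it reads only letters of $W_{p_{j+1}-1}$. So the signature of $p_{j+1}-1$ determines the possible effects of the $(d,d')$-crossings of the block, for all $d,d'$.

There are at most $2^m(2K+1)^{m-1}$ pairs $(d,d')$. Including the idle tuple in $\Gamma$, the number of signatures is at most
$$Q=|\Gamma|^{2K+5}\,2^{|M'|\,2^m(2K+1)^{m-1}}=2^{O(K^{m-1})}.$$
Choose $C$ so that $\rho<1/3$ and $\ell=\lfloor1/(6m\rho)\rfloor\ge2Q$. Note that $Q\ge K$.

*Deleting letters.* If a block is longer than $\ell$, two of its first $Q+1$ positions, say $p<q$, have the same signature. Delete $r_{p+1}\cdots r_q$, and shift the later block boundaries accordingly.

Since $W_p=W_q$, the new sequence of windows is the old one with $W_p,\ldots,W_{q-1}$ removed. A window that contains the flagged letter equals no other window, so $q<n-K-2$. The first and last letters are therefore preserved, and every pair of consecutive letters already occurred in the old word. Thus the new word is a round with the same endpoints. By the product formula and the equality of the two signatures, the last position of every block keeps its signature.

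Each deletion removes at most $Q\le\ell/2$ letters, and initially every block is longer than $\ell$. Repeating the deletion, we obtain a round $R$ whose blocks all have lengths in $(\ell/2,\ell]$. Its length is at least
$$(K+1)\ell/2-K\ \ge\ K\ell/2\ \ge\ K/(24m\rho).$$

*The type of $R$.* Take any $\rho$-timing of $R$. By Prop. IV.4, its path begins with a sweep. Replace each crossing by a crossing of the corresponding block of $R'$ with the same offsets and the same effect. The result is a sweep of $R'$, which some $\rho'$-timing realizes by Prop. IV.5. The tick words of the two timings have the same image under $\mu$. Hence $R$ has type $\tau$ at $\rho$. ∎

### D. The Classification

Alg. 1 collects the effective part of the argument.

> **Algorithm 1: Sparse-Sync-Plan**
>
> *Input:* An instance and a sufficiently small rational $\rho$.
>
> 1. Compute the languages $L_\tau$, the good sequences and the recurrent types. If no good sequence exists, report that the instance is infeasible.
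> 2. If $L_\tau$ is finite for every recurrent $\tau$, report Case 1. Return a good sequence in prefix-suffix form, with a fixed round for each type.
> 3. Otherwise, choose a recurrent $\tau$ and words with $xy^*z\subseteq L_\tau$ and $y$ nonempty. Choose a good sequence in prefix-suffix form whose suffix cycle contains $\tau$.
> 4. Return this sequence, using fixed rounds for the other types and $xy^kz$ for $\tau$. Here $k$ is the largest integer with $(2|xy^kz|+1)\bar c\rho<1$.

**Theorem IV.7.** For every feasible instance with $m\ge2$ robots, exactly one of the following holds as $\rho\to0$:

1. $H(\rho)=\Theta(1)$;
2. $H(\rho)=\Theta(1/\rho)$;
3. $H(\rho)=\Omega\big((\log1/\rho)^{1/(m-1)}/\rho\big)$, where $H(\rho)=\infty$ is allowed.

It is decidable whether Case 1 holds. For small $\rho$, Alg. 1 returns a $\rho$-correct plan. In Cases 1 and 2, its average round length is within a constant factor of $H(\rho)$.

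*Proof.* The cases are mutually exclusive, and each is unaffected by multiplying $\rho$ by a constant. By (1) and Prop. IV.3, it suffices to classify $h$.

If every recurrent $L_\tau$ is finite, which is decidable, then Case 1 holds. Otherwise $h=\Omega(1/\rho)$. If in addition $\limsup_{\rho\to0}\rho h(\rho)<\infty$, then Case 2 holds.

Suppose that this limit superior is infinite. Given a small $\rho$, put
$$K=\Big\lfloor\big(C^{-1}\log_2(1/\rho)\big)^{1/(m-1)}\Big\rfloor\ge1 .$$
There is some $\rho'\le\rho$ with $h(\rho')>3(K+1)/\rho'$. Prop. IV.6 then gives $h(\rho)\ge K/(24m\rho)$, which is Case 3.

The plan returned by Alg. 1 is $\bar c\rho$-admissible, and so it is $\rho$-correct. Outside Case 1, its average round length is $\Theta(1/\rho)$. ∎

In the setting that motivates [1], the team is meant to outperform its members. The classification is then fully effective.

**Corollary IV.8.** Consider a feasible instance with $c<\infty$. Suppose that some robot has no closed walk through $\pi$ on which successive visits to $\pi$ are always less than $c$ apart. Then Case 1 or Case 2 holds, and Alg. 1 is optimal up to a constant factor.

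*Proof.* By the pigeonhole principle, there is a constant $G$ such that any $G$ consecutive steps of this robot include $c$ consecutive steps with no visit to $\pi$ strictly inside them. In a round of length at least $G/\rho$, give its steps duration $1+\rho$ and all other steps duration $1-\rho$. The other robots finish before its last $G$ steps, so a gap of at least $c(1+\rho)$ occurs. A correct plan therefore has only finitely many such rounds, and $H\le G/\rho$. ∎

**Example III.4 Revisited.** For $c=3$, Cor. IV.8 applies and gives $H=\Theta(1/\rho)$. For $c=5$ and $\rho\le1/4$, the robot that finishes last keeps the bound by itself, and $H=\infty$.

## V. Case Studies: Missions Beyond the $1/\rho$ Rule

The proof of Prop. IV.6 stores a bounded amount of information for each offset. We now construct missions that use the offsets as the tape of a Turing machine. These missions are built to test the limits of Thm. IV.7, and are not meant as applications. Throughout, $D=m-1$ and $c=\infty$, and offsets are written in $\mathbb Z^D$ by dropping their first coordinate.

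### A. Storing a Tape in the Timing Errors

Let $\mathcal N$ be a deterministic Turing machine with tape $\mathbb Z^D$, started at the origin of a blank tape. In a non-halting state $q$, scanning $\gamma$, it enters a state $q'$, writes a nonblank symbol, and moves by a vector $e$ with $\|e\|\le1$. It never re-enters its initial state $q_0$. We assume that $\mathcal N$ is *aware*: some states are designated *fresh*, and its run is in a fresh state exactly when the head is on a cell not visited before.

Let $q_j$, $\gamma_j$ and $z_j$ be the state, scanned symbol and head position after $j$ steps. Let $T(K)$ be the least $j$ with $\|z_j\|>K$, or $\infty$ if there is none. An *instruction* is a pair $(q,\gamma)$ in which $\gamma$ is blank if $q$ is fresh. The *start* instruction is $(q_0,\text{blank})$.

**The team.** The vertices of robot 1 are $0$ and the instructions. Every other robot has vertices $0$ and $1$. All graphs are complete, with loops and unit weights, and all robots start at $0$. Each vertex of each robot has its own proposition, and $\pi$ holds everywhere.

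A round is given by the words $x_1,\ldots,x_m$ of vertices that the robots reach. A *pulse* of $x_i$ is an interval of positions with nonzero letters that has a $0$ on each side. The instruction of a pulse $I$ of $x_1$ is its first letter. We say that $I$ *addresses* $d\in\mathbb Z^D$ if $I+d_i$ is a pulse of $x_{i+1}$ for every $i$.

**Views.** A *frame* consists of $m$ consecutive letters of the field word in which robots $1,\ldots,m$ arrive one at a time, in this order. A *view* is a factor made of at least two frames. Each view has an offset $d$, in the sense that its frames show
$$x_1[p],\ x_2[p+d_1],\ \ldots,\ x_m[p+d_D]$$
for consecutive values of $p$. A pulse of $x_1$ is *seen* if the view has at least two frames on each side of it. For a seen pulse and $\|e\|\le1$, the view shows whether that pulse addresses $d+e$.

**The mission.** The formula $\varphi_{\mathcal N}$ expresses four rules. For the first, ignore arrivals of robots $3,\ldots,m$, and write $1$ or $2$ for a letter in which only that one of the first two robots arrives.

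- **R1.** In every $\mathtt{Sync}$-free factor of the form $2\,1\,(1\,2)^k\,1\,1\,2$, with $k\ge0$, robot 1 arrives at $0$ and next at the start instruction.

The other rules apply to every view, with offset $d$, and to the pulses seen in it.

- **R2.** If the view begins immediately after $\mathtt{Sync}$, so that $d=0$, then every start pulse addresses $d$.
- **R3.** Let $I,I'$ be consecutive pulses.
  - (a) If $I$ is non-halting, prescribes the new state $q'$ and the move $e$, and addresses $d-e$, then $I'$ has state $q'$ and addresses $d$.
  - (b) If $I'$ is not a start pulse and addresses $d$, then $I$ is non-halting and addresses $d-e$, where $e$ is its move.
- **R4.** Let $I$ be non-halting and precede $I'$. Suppose that both address $d$, that no pulse between them does, and that no start pulse occurs after $I$ up to and including $I'$. Then $I'$ scans the symbol that $I$ writes.

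The rules refer to $d$ only through alignments within the view, up to a shift of one frame. They are first-order properties of the field word, so (F1) yields $\varphi_{\mathcal N}$ effectively.

Informally, R1 forces a restart every $O(1/\rho)$ steps. The other rules forbid a restart before the machine halts, unless its head reaches a cell that no timing can inspect.

**Proposition V.1.** For this instance and $\rho\le1/2$, the following hold.

(i) $H(\rho)\ge\lfloor1/(2\rho)\rfloor$.

(ii) If $K\ge3$ and $(T(K)+3)^2\le1/(2\rho)$, then $H(\rho)\ge(K-2)/(2\rho)$.

(iii) If $\mathcal N$ halts, then $H(\rho)=\infty$ for small $\rho$. Moreover, there are periodic runs that satisfy $\varphi_{\mathcal N}\wedge\mathbf{GF}\pi$ for small $\rho$ with no barrier after the start.

(iv) If $\mathcal N$ does not halt, $K\ge1$ and $T(K)>5/\rho$, then no round of length at least $30K/\rho$, finite or infinite, satisfies the rules under all $\rho$-timings. In particular, $H(\rho)\le30K/\rho$.

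*Proof.* In a factor of the form in R1, robot 1 makes $k+2$ steps strictly within $k+1$ steps of robot 2. So $(k+2)(1-\rho)<(k+1)(1+\rho)$, and the number of arrivals of robot 1 in the factor is
$$k+3>\frac1{2\rho}+1.\tag{2}$$
Rounds of $\lfloor1/(2\rho)\rfloor$ zeros therefore satisfy all the rules, which proves (i).

*Parts (ii) and (iii).* Let $T$ be $T(K)$ in (ii), and the halting time in (iii). Put $P=(T+3)^2$, and assume $P\le1/(2\rho)$.

We define one period, of length $P$. For $0\le j\le T$, let $s_j=2+j(j+5)/2$. Robot 1 has a pulse on $[s_j,s_j+j]$ with instruction $(q_j,\gamma_j)$. Robot $i+1$ has a pulse on the same interval shifted by the $i$th coordinate of $z_j$. All other letters are $0$. Since $s_{j+1}-s_j=j+3$ and $\|z_{j+1}-z_j\|\le1$, the pulses are separated by zeros. They lie strictly inside the period.

A round repeats this period. By (2), it satisfies R1.

Pulses in one period have distinct lengths. Hence, in a view with offset $d$ and for $\|e\|\le1$, a seen copy of pulse $j$ addresses $d+e$ exactly when $d+e\equiv z_j\pmod P$. Distinct cells among $z_0,\ldots,z_T$ are incongruent modulo $P$. So R2, R3(b) and R4 hold because the pulses describe the run of $\mathcal N$. For the same reason, R3(a) holds unless $I$ is a copy of pulse $T$.

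In (iii), pulse $T$ is halting, so R3(a) does not apply to it. Any number of repetitions, finite or infinite, then satisfies the rules.

In (ii), let the round length $n$ be the largest multiple of $P$ with $2\rho n\le K-1$. Then $n\ge(K-2)/(2\rho)$. Every tick is within $\rho n$ of its planned time. So every view satisfies $-2\rho n<d_i<1+2\rho n$, and thus $\|d\|\le K-1$. We have $\|z_T\|=K+1$ and $2K+1<P$, so $d-e\not\equiv z_T\pmod P$. Hence R3(a) holds for pulse $T$ as well.

*Part (iv).* Suppose that such a round satisfies the rules under all $\rho$-timings. Put $k=\lceil1/\rho\rceil$ and $L=k+3\le5/\rho$.

First, any $L$ consecutive letters of $x_1$ contain a $0$ followed by the start instruction. To see this, let these letters begin at position $p$, and run robot 2 at nominal speed. For small $\eta>0$, let robot 1 make its $p$th tick at time $p+\eta$. Give its next $k+2$ steps the duration $(k+1-2\eta)/(k+2)\ge1-\rho$. This produces the factor in R1 on exactly these letters.

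Put $p^*=\lceil7K/\rho\rceil$. The round has length at least $p^*+3L+1+3K$. By the previous paragraph, there are consecutive pulses $I_0,\ldots,I_s$ of $x_1$ inside $[p^*+2,\,p^*+3L-1]$, with $1\le s\le L$, of which exactly $I_0$ and $I_s$ are start pulses.

For each $d$ with $\|d\|\le3K$, some timing has a view with offset $d$ that sees all these pulses. Indeed, run robot 1 at nominal speed, and let robot $i+1$ make tick $p+d_i$ at time $p+i/m$ for all $p\ge p^*$. Its earlier steps need a deviation of at most $(3K+1)/(p^*-3K)\le\rho$. Thus R3 and R4 apply to these pulses for every such $d$. Also, delaying the first tick of robot $i+1$ by $i\rho/m$, with unit durations otherwise, makes the round a view with offset $0$. By R2, the pulse $I_0$ addresses $0$.

We show by induction on $j\le s$ that $I_j$ has instruction $(q_j,\gamma_j)$ and addresses $z_j$. Note that $\|z_j\|\le K$, since $T(K)>L$. The case $j=0$ has just been proved.

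Let $j\ge1$ and $y=z_j$. By R3(a) with $d=y$, the pulse $I_j$ addresses $y$ and has state $q_j$. If $y$ has not been visited before, then $q_j$ is fresh, and $I_j$ scans the blank as required. Otherwise, let $a<j$ be the time of the first visit to $y$. We claim that for $l<j$, the pulse $I_l$ addresses $y$ only if $z_l=y$.

Suppose instead that $I_l$ addresses $y$ and that $u=y-z_l\ne0$. Applying R3(b) backwards shows that $I_r$ addresses $z_r+u$ for all $r\le l$. These cells have norm at most $3K$. Let $b\le l$ be the time of the first visit to $z_l$. Then $a\ne b$, both $I_a$ and $I_b$ address $y$, and both have fresh states. The later of the two therefore scans the blank. But R4, applied to it and the closest earlier pulse that addresses $y$, says that it scans a written symbol. Written symbols are nonblank, so this is a contradiction.

Hence the last pulse before $I_j$ that addresses $y$ corresponds to the last visit of $\mathcal N$ to $y$. By R4, the pulse $I_j$ scans $\gamma_j$, which completes the induction.

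In particular, $I_s$ has state $q_s\ne q_0$. This is impossible, since $I_s$ is a start pulse. ∎

### B. Sharpness and Undecidability

Let $\mathcal M$ be an ordinary Turing machine with a one-way infinite tape and empty input. We simulate it by an aware machine $\mathcal N$ that works in stages $k=0,1,\ldots$.

At the beginning of stage $k$, the visited cells form the cube $\{0,\ldots,k\}^D$, and each is marked with the faces on which it lies. Using these marks and the parities of its coordinates, $\mathcal N$ can move in both directions along the snake ordering of the cube. It clears these $(k+1)^D$ cells to a nonblank copy of the blank of $\mathcal M$, and runs $\mathcal M$ on them from the beginning. If $\mathcal M$ halts, so does $\mathcal N$.

If $\mathcal M$ runs out of cells, then $\mathcal N$ adds one layer in each of the $D$ directions in turn. It does so by stepping outward from every cell of the relevant face, stepping back, and updating the marks. These outward steps are exactly the moves onto new cells, so $\mathcal N$ is aware.

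If $\mathcal M$ takes $t(s)$ steps to leave its first $s$ cells, then
$$t\big((K+1)^D\big)\le T(K)=O\Big(K\,t\big((K+1)^D\big)\Big).\tag{3}$$

**Theorem V.2.** For every $m\ge2$ and every rational $a\ge1/(m-1)$, there is an instance with $m$ robots, unit weights and $c=\infty$ for which
$$H(\rho)=\Theta\big((\log1/\rho)^a/\rho\big).$$

*Proof.* Put $b=1/(aD)\le1$. For $s=1,2,\ldots$, let $\mathcal M$ mark $s$ cells, compute $\lceil s^b\rceil$ within them in polynomial time, and run a binary counter with that many bits until it overflows. Then $\log t(s)=\Theta(s^b)$. By (3), $\log T(K)=\Theta(K^{1/a})$.

For small $\rho$, Prop. V.1(ii) therefore applies with $K$ a small constant multiple of $(\log1/\rho)^a$. Prop. V.1(iv) applies with $K$ a large constant multiple of it. ∎

**Theorem V.3.** Fix $m\ge2$. No algorithm separates the following two classes of instances, even with unit weights and $c=\infty$.

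- (A) Instances for which, for all small $\rho$, we have $H(\rho)=\infty$ and some periodic runs satisfy $\varphi\wedge\mathbf{GF}\pi$ with no barrier after the start.
- (B) Instances for which $H(\rho)=\Theta(1/\rho)$ and, for every $\rho>0$, no runs guarantee $\varphi\wedge\mathbf{GF}\pi$ with only finitely many barriers.

*Proof.* Given a Turing machine, let $\mathcal M$ simulate it, halt if it accepts, and loop in place if it rejects. Construct $\mathcal N$ and its instance.

If the machine accepts, the instance is in class (A) by Prop. V.1(iii). If it rejects, then $\mathcal N$ runs forever in a bounded region, so $T(K)=\infty$ for some $K$. By Prop. V.1(i) and (iv), the instance is then in class (B). Here we use that runs with finitely many barriers end in an infinite round, and that increasing $\rho$ only adds timings. The claim follows from (F3). ∎

In particular, it is undecidable whether two sufficiently precise robots can carry out a given LTL mission without synchronization. This contrasts with the decidability of safety under small drift for a given system [5], [6].

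## VI. Conclusions

We classified how often a team must synchronize to carry out an LTL mission with uncertain traveling times. For every feasible instance, the best average time between barriers is bounded, or of order $1/\rho$, or larger than that by a factor of order at least $(\log1/\rho)^{1/(m-1)}$. This factor is exact for every team size. The $1/\rho$ rule suggested by [1] can be attained by an explicit plan whenever the time between barriers can grow at all, whether or not the mission is trace-closed. Whether the rule can be beaten is undecidable.

The results concern offline plans with team-wide barriers, and the constants depend on the instance. We have not characterized all growth rates within the third case. We also leave open the corresponding classification for robots that exchange messages in pairs.
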